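# A Stable Limit Law for the Permutation Importance of a Multiplicative Interaction in Shallow Random Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence intervals for the Random Forest Permutation Importance Measure (RFPIM) rely on asymptotic normality. Simulations have suggested that multiplicative effects destroy it. We prove that they can, and we identify the limit.

The model is $Y=\theta(X^{(1)}-\frac12)(X^{(2)}-\frac12)+\varepsilon$, with a fixed number $p\ge3$ of independent uniform features and bounded errors. The forest consists of CART trees of depth three, with $m_{try}\ge2$ and minimal leaf size $n^\beta$, $\frac12<\beta<1$. They are grown on subsamples of a fixed fraction $f\in[0.54,1)$, and their number exceeds an explicit power of $\log n$.

The RFPIM of an interacting feature then fluctuates on the scale of a negative power of $\log n$. It is asymptotically normal if and only if the explained share of variance satisfies $R^2\le(1-f)^2/(8f)$, which equals $1/48$ for $f=2/3$. Otherwise its limit is a totally left-skewed stable law with an explicit index. For $m_{try}=p$, and under a condition that holds for $f=2/3$ and $R^2\ge0.036$, the stable limit persists at all depths $3\le d=o(\log\log n)$. This includes forests whose RFPIM is consistent.

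## 1 Introduction

Permutation importance was proposed together with Random Forests [6] and is one of the main tools for interpreting them. Its population version was studied in [14], and its large-sample mean and consistency in [1, 21]. Ishwaran and Lu [16] built confidence intervals for it from a normal approximation. Central limit theorems for forest predictions are available [18, 19, 24], but normality is much less understood when each tree uses a fixed fraction of the data [25].

Föge, Schmid, Ditzhaus and Pauly [13] proved a central limit theorem for the RFPIM. They assume an additive regression function with sufficient impurity decrease, and out-of-bag samples much smaller than $n$. Their simulations, with subsamples of size $2n/3$, showed clear departures from normality in a model with several multiplicative effects. This leaves open whether an interaction can destroy normality in the limit, and what replaces it.

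We answer both questions for the centered product of two features, a standard example of an interaction without marginal effects [3]. For the depth-three forests described in the abstract, put
$$
\alpha=\frac{1-f}{\sqrt{f(1+2R^2)}-f}.
$$
The RFPIM is asymptotically normal if $\alpha\ge2$ and asymptotically $\alpha$-stable if $\alpha<2$. In both cases the rate is logarithmic. As a consequence, the subsampling intervals of [16] with subsample size $\sqrt n$ have coverage tending to zero. Under the additional conditions in the abstract, the stable limit also holds for slowly growing depth. To our knowledge, this is the first heavy-tailed stable limit for a Random Forest statistic.

The proof combines three known phenomena.

- Without marginal signal, CART cuts close to the boundary [7, 15]. This end-cut preference reflects the Darling–Erdős theorem [11] and is quantified in [9, 26].
- Subsampling at a fixed fraction smooths a hard decision with Gaussian noise. Bühlmann and Yu [8] showed that this can produce non-normal limits for indicators and stumps.
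- Sums of random exponentials pass from normal to stable limits, as in the random energy model [2, 5].

We show that an end cut on an interacting feature reveals the interaction, while an end cut on a noise feature wastes one level of the tree. The proportion of trees that waste a level behaves like a random energy model with about $\log n$ states. The lower bounds for pure interactions in [23] concern binary features, where end cuts do not exist.

Section 2 sets up the model and the RFPIM. Section 3 introduces a simplified Gaussian version of the statistic. Section 4 states the results and Section 5 discusses their scope. The proofs are in the appendices.

## 2 Mathematical framework

Let $\mathcal D_n$ consist of $n$ independent copies of $(\mathbf X,Y)$, where $\mathbf X$ is uniform on $[0,1]^p$ and
$$
Y=\widetilde m(\mathbf X)+\varepsilon,\qquad \widetilde m(\mathbf x)=\theta\,(x^{(1)}-\tfrac12)(x^{(2)}-\tfrac12),\qquad\theta\ne0. \tag{1}
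$$
The error $\varepsilon$ is centered and independent of $\mathbf X$. We call features 1 and 2 *interacting* and the others *noise features*. Write
$$
v=\operatorname{Var}(Y),\qquad R^2=\operatorname{Var}(\widetilde m(\mathbf X))/v,\qquad\rho=1+2R^2\in(1,3].
$$
No single feature affects the conditional mean of $Y$. The interacting features do affect its conditional variance:
$$
\mathbb E[Y^2\mid X^{(j)}=u]=v\,\big(1+R^2(12(u-\tfrac12)^2-1)\big),\qquad j=1,2. \tag{2}
$$
The maximum of (2) is $\rho v$, attained at $u=0$ and $u=1$.

The theoretical importance $I(j)$ is the increase in the squared error of $\widetilde m$ when $X^{(j)}$ is replaced by an independent copy [14]. Here $I(1)=I(2)=2\operatorname{Var}(\widetilde m(\mathbf X))$.

### 2.1 Random Forest Permutation Importance

Each of $M$ trees is grown on $a_n$ observations drawn without replacement, independently across trees. At a node $A$, a candidate set of $m_{try}$ features is drawn uniformly. A cut $(j,c)$ divides $A$ into $A_L=A\cap\{x^{(j)}\le c\}$ and $A_R=A\setminus A_L$. It is *admissible* if both parts contain at least $k$ subsample points.

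CART takes the admissible cut on a candidate feature with the largest impurity decrease. Equivalently, it maximizes the *score*
$$
s(A,j,c)=\sqrt{\frac{N_LN_R}{v\,(N_L+N_R)}}\;\big|\bar Y_L-\bar Y_R\big|,
$$
where $N_L,N_R$ are the counts and $\bar Y_L,\bar Y_R$ the mean responses of the two parts. Ties go to the smallest $j$ and then to the leftmost cut. The threshold may lie anywhere in the gap between the two neighboring observations.

Splitting stops at depth $d$, or when no cut is admissible. The $t$-th tree $\widehat m_t$ predicts by leaf means.

Let $\mathcal D_n^{-(t)}$ be the out-of-bag indices of tree $t$, and let $\gamma_n=n-a_n$. Let $\mathbf X_i^{\pi_{j,t}}$ arise by permuting the $j$-th feature within $\mathcal D_n^{-(t)}$, using a uniform permutation or a uniform derangement. The RFPIM is
$$
I^{OOB}_{n,M}(j)=\frac1{M\gamma_n}\sum_{t=1}^M\sum_{i\in\mathcal D_n^{-(t)}}\Big\{\big(Y_i-\widehat m_t(\mathbf X_i^{\pi_{j,t}})\big)^2-\big(Y_i-\widehat m_t(\mathbf X_i)\big)^2\Big\}.
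$$

## 3 End cuts and permutation importance

Throughout, $\ell=\log n$ and $\lambda=\log\ell$. We will show that the RFPIM is essentially a decreasing affine function of the proportion of trees whose root cut uses a noise feature. This section defines a Gaussian version of that proportion.

Near either end of feature $j$, and on a logarithmic scale of thresholds, the signed root score resembles an Ornstein–Uhlenbeck process. By (2), its standard deviation is $\sigma_j=\sqrt\rho$ for $j\le2$ and $\sigma_j=1$ for $j\ge3$. We truncate the memory of this process and use
$$
G(t)=(1-e^{-\nu})^{-1/2}\int_{t-\nu}^te^{-(t-s)/2}\,d\mathbb B(s).
$$
Here $\mathbb B$ is a Brownian motion and $\nu=\lceil C_0\lambda\rceil$ for a constant $C_0>0$. The process $G$ is stationary and $\nu$-dependent, with unit variance. We observe it on a finite arithmetic grid of mesh at most $1/\ell$, whose length is of order $\ell$.

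**Definition 3.1.** For each feature $j$ and each of its two ends, take independent copies $U$ and $W$ of $\sigma_jG$, and set
$$
Z=\sqrt f\,U+\sqrt{1-f}\,W .
$$
Let $M_j$ be the maximum of $|Z|$ over both ends of feature $j$. Let $\mathcal C$ be an independent uniform set of $m_{try}$ features. Writing $\mathbf U$ for all $2p$ copies of $U$, define
$$
Q_n=\mathbb P\Big(\arg\max_{j\in\mathcal C}M_j\ge3\;\Big|\;\mathbf U\Big).
$$

The process $U$ represents the data, which all trees share. The process $W$ represents the subsample of one tree. A high peak of $U$ on a noise feature attracts the root cuts of many trees at once, and this creates the heavy tail.

## 4 Asymptotic results

### 4.1 Limit theorems for RFPIM

Define
$$
\alpha=\frac{1-f}{\sqrt f(\sqrt\rho-\sqrt f)},\qquad
\kappa=\begin{cases}\dfrac{\rho}{1+f}-\dfrac12,&\alpha\ge2,\\[2mm]\dfrac{(\sqrt\rho-\sqrt f)^2}{1-f},&\alpha<2.\end{cases}
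$$
Then $\alpha\ge2$ if and only if $R^2\le(1-f)^2/(8f)$. We use the following assumptions.

- **(A1)** Model (1) holds with $p\ge3$ fixed and $\varepsilon$ bounded.
- **(A2)** $a_n=\lfloor fn\rfloor$ for a fixed $f\in[0.54,1)$.
- **(A3)** $k=\lceil n^\beta\rceil$ for a fixed $\beta\in(\frac12,1)$.
- **(A4)** $M\ge(\log n)^{2\kappa+\epsilon}$ for some $\epsilon>0$.
- **(A5)** $d=3$, and $m_{try}\in\{2,\dots,p\}$ is fixed.
- **(A5\*)** $3\le d=d_n=o(\log\log n)$, $m_{try}=p$, and $\kappa<4R^2$.

For $f=2/3$, the last condition in (A5\*) reads $R^2>(7-4\sqrt3)/2\approx0.0359$.

For $\alpha\ge2$, let $\mathcal S_\alpha$ be the standard normal law. For $\alpha<2$, let it be a stable law with Lévy measure $\alpha x^{-\alpha-1}dx$ on $(0,\infty)$. We write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$. The following classical result lets us obtain exact tail indices from rough tail estimates.

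**Theorem 4.1 (Ehrhard [12]).** For a Gaussian measure $\gamma$ on $\mathbb R^q$, convex sets $E,F$ of positive measure and $0<t<1$,
$$
\Phi^{-1}\big(\gamma(tE+(1-t)F)\big)\ge t\,\Phi^{-1}(\gamma(E))+(1-t)\,\Phi^{-1}(\gamma(F)).
$$

We first treat the Gaussian version.

**Theorem 4.2.** Fix $\rho>1$, $f\in(0,1)$, $p\ge3$ and $2\le m_{try}\le p$. There are constants $c_n$ and $s_n=(\log n)^{-\kappa+o(1)}$ such that
$$
\frac{Q_n-c_n}{s_n}\overset d\longrightarrow\mathcal S_\alpha .
$$

The main theorem transfers this limit to the forest.

**Theorem 4.3.** Assume (A1)–(A4) and either (A5) or (A5\*). Let $j\in\{1,2\}$. There are constants $\mu_n$ and $b_n=(\log n)^{-\kappa+o(1)}$ such that
$$
\frac{\mu_n-I^{OOB}_{n,M}(j)}{b_n}\overset d\longrightarrow\mathcal S_\alpha .
$$
Under (A5\*) with $d_n\to\infty$, moreover, $I^{OOB}_{n,M}(j)\to I(j)$ in probability.

If $R^2>(1-f)^2/(8f)$, the convergence of types theorem shows that no other deterministic centering and scaling gives a normal limit. For $f=2/3$, the exponents are as follows.

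| $R^2$ | $1/48$ | $0.1$ | $0.25$ | $0.5$ |
|---|---|---|---|---|
| $\alpha$ | $2$ | $1.46$ | $1$ | $0.68$ |
| $\kappa$ | $0.125$ | $0.23$ | $0.5$ | $1.07$ |

In particular, for $f=2/3$ and $R^2\ge1/4$ the limit has no finite mean, although the RFPIM is bounded.

**Corollary 4.4.** Under the assumptions of Theorem 4.3, let $\mathcal I_n$ be a random interval that contains $I^{OOB}_{n,M}(j)$ and has length $O_P(n^{-\epsilon})$ for some $\epsilon>0$. Then $\sup_{y\in\mathbb R}\mathbb P(y\in\mathcal I_n)\to0$.

*Proof.* The length is $o_P(b_n)$, and $\mathcal S_\alpha$ has a continuous distribution function. ∎

The subsampling and delete-$d$ jackknife variance estimators of [16], with subsample size $b=o(n)$, are $O(b/n)$ for any bounded statistic. If $b\le n^{1-\epsilon}$, the resulting normal intervals therefore asymptotically miss every deterministic target. This includes $I(j)$ and the expected RFPIM.

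## 5 Discussion

A single multiplicative interaction can make the RFPIM asymptotically non-normal. This happens with independent features, bounded errors and fixed dimension, and it can happen when the RFPIM is consistent. Under (A5), only the subsampling fraction and $R^2$ determine the type of the limit.

The assumptions limit the scope in three ways. First, the leaf size exceeds $\sqrt n$, which ensures that every end cut on an interacting feature reveals its partner. Second, trees of logarithmic depth and fully grown trees are not covered. Third, beyond depth three we need $m_{try}=p$ and $\kappa<4R^2$, so the exact transition point is established only for $d=3$.

The simulations in [13] use deep trees and products with marginal effects. Theorem 4.3 proves that the phenomenon suggested there occurs, but it does not cover that experiment. Since the asymptotics are in $\log n$, we make no claim about the accuracy of the stable approximation at moderate sample sizes.

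## Appendix A: Proof of Theorem 4.2

The positive constants $c,C$ depend only on fixed parameters, and $n$ is large. We write $\|\cdot\|$ for the maximum norm. For the Efron–Stein, Bernstein and Gaussian comparison inequalities we refer to [4].

A centered Gaussian vector $\xi$ with variances at most one satisfies $\mathbb P(\|\xi\|>\operatorname{med}\|\xi\|+x)\le\bar\Phi(x)$ for $x\ge0$. For $G$ on a stretch of length $b\ge1$, the median is at most $C\sqrt{\log(1+b)}$.

Divide each end into $K$ *long segments* of a common length $B\sim\exp(\lambda^{3/4})$. Each is preceded by a *short segment* of length between $\nu$ and $2\nu$. Then $KB\asymp\ell$, and different long segments are independent. The noise features have $K'=2(p-2)K$ long segments, whose data parts we denote by $U_1,\dots,U_{K'}$.

Put $\tau_j=\sigma_j(\sqrt{2\lambda}-1)$. Each end contains $c\ell/\nu$ independent values of $Z$. Hence, on each end of feature $j$,
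$$
\mathbb P(\|Z\|<\tau_j)\le\exp(-e^{\sqrt\lambda}). \tag{3}
$$
Let $\tau=\max\{\tau_1,\max_{j\in\mathcal C\cap\{1,2\}}M_j\}$, with $\tau=\infty$ if $\mathcal C\cap\{1,2\}=\emptyset$. On a long noise segment, define
$$
\omega(u,x)=\mathbb P\big(\|\sqrt f\,u+\sqrt{1-f}\,W\|>x\big),\qquad
\bar\omega(u)=\frac{m_{try}}p\,\mathbb E[\omega(u,\tau)\mid3\in\mathcal C].
$$

Finally, let
$$
H_q(y)=y^2-1+q\,\frac{(\sqrt\rho-\sqrt f\,y)^2}{1-f},\qquad\kappa^*=H_1(1),\qquad\chi=\min_{[0,1]}H_1 .
$$
The minimum of $H_2$ on $[0,1]$ equals $2\kappa$. It is attained only at $y^*=\min\{1,2\sqrt{f\rho}/(1+f)\}$. In particular, $\kappa\le\kappa^*$.

We have $\chi=\rho-1$ if $\alpha\ge1$, and $\chi=\kappa$ otherwise. Thus $\chi>0$, and
$$
\kappa-\chi<\kappa_0:=\frac{1-f}{2(1+f)}. \tag{4}
$$
Indeed, for $\alpha\ge2$ the left side is $\frac12-\frac{\rho f}{1+f}$, and $\rho>1$. For $1\le\alpha<2$ it is $(1-\sqrt{f\rho})^2/(1-f)\le(1-f)/4$. For $\alpha<1$ it is zero.

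**Lemma A.1.** There are constants $c_n'$ such that
$$
Q_n=c_n'+\sum_{i=1}^{K'}\bar\omega(U_i)+O_P\big(\ell^{-\kappa}\exp(-\lambda^{3/4}/4)\big).
$$

*Proof.* Call a noise segment *active* if its feature lies in $\mathcal C$ and $\|Z\|>\tau$ on it. By (3), up to a constant and a negligible error, $Q_n$ equals
$$
Q'=\mathbb P(\text{some segment is active}\mid\mathbf U).
$$

On the noise features, clip $U$ pointwise at $\pm(\sqrt{2\lambda}+C)$. For large $C$, this changes nothing with probability tending to one. We use the clipped processes in the rest of this proof.

For a set $S$ of grid points, let $\omega_S=\mathbb P(\max_S|Z|>\tau_1\mid\mathbf U)$. If $S$ is a unit cell of a noise feature and $u=\max_S|U|$, Gaussian concentration gives
$$
\omega_S\le\exp\Big(-\frac{(\tau_1-\sqrt f\,u-C)_+^2}{2(1-f)}\Big),\qquad\mathbb P(u>x)\le e^{-(x-C)_+^2/2}.
$$
Summing over unit ranges of $u$, we obtain
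$$
\ell\,\mathbb E\omega_S\le\ell^{-\chi}e^{C\sqrt\lambda},\qquad\ell\,\mathbb E\omega_S^2\le\ell^{-2\kappa}e^{C\sqrt\lambda}. \tag{5}
$$
For a unit cell of an interacting feature, the same calculation applies with $\rho$ replaced by $1$ and without clipping. It gives $\ell\,\mathbb E\omega_S^2\le\ell^{-2\kappa_0+o(1)}$. Let $\omega_{\rm all}$ be $\omega_S$ for the union of all noise ends. Then $\mathbb E\omega_{\rm all}\le\ell^{-\chi+o(1)}$.

Group the Brownian increments that drive $\mathbf U$ into independent blocks. Each block covers one long segment and the preceding short one, and each end has one additional initial block. A block affects only its own long segment and the adjacent short segments. A long segment depends only on its own block.

*Interacting features.* Let $Q''$ be the conditional mean of $Q'$ given the noise processes. Resample one block of an interacting feature, keeping $W$ and $\mathcal C$ fixed. This can change the event in $Q'$ only if two things happen: the affected stretch exceeds $\tau_1$ in one of the two versions, and some noise segment exceeds $\tau_1$. These events are conditionally independent. The conditional Efron–Stein inequality therefore gives
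$$
\mathbb E|Q'-Q''|\le\mathbb E\omega_{\rm all}\cdot\ell^{-\kappa_0+o(1)}\le\ell^{-\chi-\kappa_0+o(1)}.
$$
This is negligible by (4).

*Noise features.* The difference $Q''-\sum_i\bar\omega(U_i)$ is the conditional mean of
$$
\Gamma=\mathbf 1\{\text{some segment is active}\}-\#\{\text{active long segments}\}.
$$
Resampling block $i$ changes $\Gamma$ by at most $2$. It can change $\Gamma$ only in one of two cases:

1. An adjacent short segment exceeds $\tau_1$ in one version.
2. The long segment exceeds $\tau_1$ in one version, and so does some segment other than these three.

The two events in case 2 depend on disjoint increments of both $U$ and $W$. By the Efron–Stein inequality and (5),
$$
\operatorname{Var}\Big(Q''-\sum_i\bar\omega(U_i)\Big)\le\ell^{-2\kappa}e^{C\sqrt\lambda}\Big(\frac{\nu^2}B+B\,\mathbb E\omega_{\rm all}\Big).
$$
Since $B\sim\exp(\lambda^{3/4})$ and $\chi>0$, the claim follows. ∎

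**Lemma A.2.** There are $\bar t_n=\ell^{-\kappa^*+o(1)}$ such that, for every $x>0$,
$$
K\,\mathbb P(\bar\omega(U_1)>x\bar t_n)\to x^{-\alpha}. \tag{6}
$$
If $\alpha<2$, then also
$$
\lim_{x\downarrow0}\limsup_n\;K\,\bar t_n^{-2}\,\mathbb E\big[\bar\omega(U_1)^2;\ \bar\omega(U_1)\le x\bar t_n\big]=0. \tag{7}
$$

*Proof.* We repeatedly use two elementary facts. First, $-(\log\bar\Phi)'(x)\sim x$ as $x\to\infty$. Second, suppose a concave function is within $o(\sqrt\lambda)$ of an affine function on an interval of length of order $\sqrt\lambda$. Then its slopes on the middle half are within $o(1)$ of the affine slope.

Let $\mu=o(\sqrt\lambda)$ be the median of $\|U_1\|$. By Theorem 4.1, the function $\varphi(u,x)=\Phi^{-1}(1-\omega(u,x))$ is jointly concave. Put $\varphi_0(u,x)=(x-\sqrt f\|u\|)/\sqrt{1-f}$. Then
$$
\varphi\le\varphi_0,\qquad\text{and}\qquad\varphi\ge\varphi_0-\mu\ \text{ whenever }\varphi_0\ge\mu. \tag{8}
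$$
The first bound uses a single grid point where $|u|$ is maximal. The second uses the triangle inequality and Gaussian concentration.

*The threshold.* The function $x\mapsto\Phi^{-1}(\mathbb P(\|U_1\|\le x))$ is concave. It lies between $x-\mu$ and $x$ for $x\ge\mu$, so its slope near $\sqrt{2\lambda}$ tends to one.

Define $\tau_0$ by $K\,\mathbb P(\sqrt\rho\,\|U_1\|>\tau_0)=1$. A long segment contains $cB/\nu$ independent values and at most $2B$ unit cells, which gives $\tau_1\le\tau_0\le\tau_1+C$. Let $\Xi=\sqrt\lambda\,(\tau-\tau_0)$. Conditionally on $3\in\mathcal C$, the slope estimate and the independence of the long segments yield
$$
\mathbb P(\Xi<-s)\le\exp(-e^{cs})\quad(s\ge0),\qquad\mathbb P(\Xi\le0)\ge c. \tag{9}
$$
For the second bound, $\mathcal C$ meets $\{1,2\}$ with positive probability because $m_{try}\ge2$. The $4K$ long segments of the interacting features all stay below $\tau_0$ with probability tending to $e^{-4}$. Their short segments exceed $\tau_1$ with probability at most $e^{C\sqrt\lambda}/B\to0$.

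*Averaging over the threshold.* Write $\omega(u)=\omega(u,\tau_0)=\bar\Phi(z)$, where $z=\varphi(u,\tau_0)$. Fix a small $\epsilon>0$. By (8) and concavity, uniformly for $z\ge\epsilon\sqrt\lambda$ and $|x-\tau_0|\le C$,
$$
\frac{\omega(u,x)}{\omega(u)}=\exp\Big(-(1+o(1))\frac{z\,(x-\tau_0)}{\sqrt{1-f}}\Big).
$$
Moreover, $z\le C\sqrt\lambda$, $\tau\ge\tau_0-C$, and $\omega(u,x)$ decreases in $x$. Integrating and using (9), we get
$$
\bar\omega\ge c\,\omega\ \text{ always},\qquad\bar\omega\le C\omega\ \text{ if }z\ge\epsilon\sqrt\lambda. \tag{10}
$$
If $z\sim\sqrt{2\kappa^*\lambda}$, we get more precisely
$$
\bar\omega=(h_n+o(1))\,\omega,\qquad h_n=\frac{m_{try}}p\,\mathbb E\Big[e^{-\sqrt{2\kappa^*/(1-f)}\;\Xi}\;\Big|\;3\in\mathcal C\Big]\in[c,C]. \tag{11}
$$

*The tail.* Since $\varphi(\cdot,\tau_0)$ is concave, Theorem 4.1 shows that
$$
\psi(z)=\Phi^{-1}\big(\mathbb P(\varphi(U_1,\tau_0)\ge z)\big)
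$$
is concave. Parametrize $z=(\tau_0-y\sqrt{2f\lambda})/\sqrt{1-f}$, with $y$ in a compact subset of $(0,\sqrt{\rho/f})$. By (8), $\psi(z)=y\sqrt{2\lambda}+o(\sqrt\lambda)$. Hence the slope of $\psi$ tends to $-\sqrt{(1-f)/f}$.

For $t=\bar\Phi(z)$ we have $\mathbb P(\omega(U_1)>t)=\bar\Phi(\psi(z))$. Therefore, uniformly in $y$,
$$
-\frac{d\log\mathbb P(\omega(U_1)>t)}{d\log t}=\frac{(1-f)\,y}{\sqrt f(\sqrt\rho-\sqrt f\,y)}+o(1). \tag{12}
$$
Define $t_n$ by $K\,\mathbb P(\omega(U_1)>t_n)=1$. This level corresponds to $y\to1$, so $t_n=\ell^{-\kappa^*+o(1)}$. At $y=1$, the leading term in (12) is $\alpha$. Integration gives $K\,\mathbb P(\omega(U_1)>xt_n)\to x^{-\alpha}$. By (10) and (11), statement (6) follows with $\bar t_n=h_nt_n$.

Now let $\alpha<\alpha'<2$. The leading term in (12) increases with $y$. Thus $K\,\mathbb P(\omega(U_1)>xt_n)\le x^{-\alpha'}$ for $t_*/t_n\le x\le1$, where $t_*$ is the level corresponding to $y=\epsilon$. It follows that
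$$
K\,\mathbb E[\omega(U_1)^2;\ \omega(U_1)\le xt_n]\le Kt_*^2+C\,t_n^2\,x^{2-\alpha'}.
$$
Here $Kt_*^2=\ell^{-H_2(\epsilon)+\epsilon^2+o(1)}$. This is $o(t_n^2)$ for small $\epsilon$, because $H_2(0)>2\kappa=2\kappa^*$. Together with (10), this proves (7). ∎

### Proof of Theorem 4.2

Fix $y\in(0,1]$. By (8) and (10), the event $\|U_1\|\ge y\sqrt{2\lambda}-1$ implies that $\bar\omega(U_1)\ge w_y$, where
$$
w_y=\ell^{-(\sqrt\rho-\sqrt fy)^2/(1-f)}e^{-C\sqrt\lambda}.
$$
Using the $cB/\nu$ independent values in a long segment, we obtain
$$
K\,\mathbb P(\bar\omega(U_1)\ge w_y)\ge c\,\frac\ell\nu\,\bar\Phi(y\sqrt{2\lambda}-1)\ge\ell^{1-y^2}e^{c\sqrt\lambda}. \tag{13}
$$
Taking $y=1$ and comparing with (6) shows that $\bar t_n\ge w_1=\ell^{-\kappa^*}e^{-C\sqrt\lambda}$.

*The case $\alpha<2$.* Statements (6) and (7) are the classical conditions for an i.i.d. triangular array to converge to an infinitely divisible law without Gaussian part [17, Chapter 15]. With $s_n=(2p-4)^{1/\alpha}\bar t_n$, a deterministic shift of $\sum_i\bar\omega(U_i)/s_n$ converges to $\mathcal S_\alpha$. Since $\kappa=\kappa^*$, the remainder in Lemma A.1 is $o_P(s_n)$.

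*The case $\alpha\ge2$.* Put $\xi_i=\min\{\bar\omega(U_i),\bar t_n\}$ and $s_n^2=K'\operatorname{Var}(\xi_1)$. By (6), $\sum_i(\bar\omega(U_i)-\xi_i)=O_P(\bar t_n)$.

By (8) and (10), the median of $\xi_1$ is at most $\ell^{-\rho/(1-f)+o(1)}$. This is $o(w_y)$ for every fixed $y>0$. We also have
$$
\operatorname{Var}(\xi_1)\ge\tfrac12\,\mathbb E(\xi_1-\operatorname{med}\xi_1)_+^2 .
$$
With (6), this gives $\liminf s_n^2/\bar t_n^2\ge c\int_x^1u^{1-\alpha}du$ for every $x\in(0,1)$. Hence $\bar t_n=o(s_n)$, and Lindeberg's theorem applies to $\sum_i\xi_i$.

With (13) at $y=y^*$, the same variance bound gives $s_n\ge\ell^{-\kappa}e^{-C\sqrt\lambda}$. So the remainder in Lemma A.1 is again $o_P(s_n)$. Finally, apply (5) where the clipping is inactive and $\xi_1\le\bar t_n$ elsewhere. This gives $s_n^2\le\ell^{-2\kappa+o(1)}+\bar t_n^2$, and therefore $s_n=\ell^{-\kappa+o(1)}$. ∎

## Appendix B: Proof of Theorem 4.3

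Write $N=a_n$. For a box $A$, let $|A|$ be its volume and $m_A$ the mean of $\widetilde m$ on it. Fix
$$
L=3+\frac1{1-f},\qquad J=\lceil\ell^{2L}\rceil,\qquad h=\ell^{-2L-4},\qquad\delta=\ell^{-L'},
$$
where the constant $L'$ is sufficiently large in terms of $L$. The thresholds $c\le\delta$ and $c\ge1-\delta$ form the two *end zones* of a feature. The remaining thresholds form its *central zone*.

Let $\mathcal G$ be the event that a given subsample satisfies
$$
\Big|\sum_{\mathbf X_i\in A}Y_i^q-N\,\mathbb E[Y^q\mathbf 1_A(\mathbf X)]\Big|\le C\big(\sqrt{N|A|\ell}+\ell\big) \tag{14}
$$
for all boxes $A$ and $q=0,1,2$. Bernstein's inequality, applied to boxes with corners on a grid of mesh $1/N$, gives $\mathbb P(\mathcal G^c)\le n^{-2}$.

For a cut with $r=|A_L|/|A|$, define
$$
\Delta=r(1-r)(m_{A_L}-m_{A_R})^2,\qquad
\widehat Z(A,j,c)=\frac{\sum_{\mathbf X_i\in A}Y_i\,(\mathbf 1\{X_i^{(j)}\le c\}-r)}{\sqrt{Nv|A|\,r(1-r)}} .
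$$
Call the cut *signal-free* if $m_{A_L}=m_{A_R}=0$. All root cuts are signal-free. Substituting (14) into the definitions gives four facts on $\mathcal G$.

- **(F1)** Every admissible cut satisfies $\sqrt v\,s=(1+O(\sqrt{\ell/k}))\sqrt{N|A|\Delta}+O(\sqrt\ell)$.
- **(F2)** A signal-free cut has $|\widehat Z|\le C\sqrt\ell$ if both parts have volume at least $\ell/N$. If it is admissible, then $s=|\widehat Z|+O(\ell/\sqrt k)$.
- **(F3)** At the root, moving $\log(c/(1-c))$ by $O(h)$ changes $\widehat Z$ by $O(\sqrt{h\ell})$, provided $\min(c,1-c)\ge k/(2N)$. On this logit scale, the admissible range differs from $[k/N,1-k/N]$ by $O(\sqrt{\ell/k})$.
- **(F4)** Suppose the root cut lies in an end zone. For every signal-free feature, $\widehat Z$ in the large child differs from its root value by $O(\delta^{1/4}\sqrt\ell)$. On the feature that was cut, this holds for thresholds at distance at least $\sqrt\delta$ from the end that was removed.

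**Lemma B.1.** Take $J$ independent subsamples. On a suitable probability space there are i.i.d. centered Gaussian vectors $U,W_1,\dots,W_J$, indexed by features and grid thresholds, with the following properties.

1. With probability at least $1-\ell^{-L}$, for all $t\le J$ and all zones, the largest root score of subsample $t$ is within $\ell^{-L-1}$ of the maximum of $|\sqrt f\,U+\sqrt{1-f}\,W_t|$ over that zone.
2. On the end zones, these vectors have the law in Definition 3.1.
3. On the central zone of feature $j$, their variances are at most $\sigma_j^2$, and their expected maximum norms are $O(\sqrt{\log\lambda})$.

*Proof.* Use the thresholds in $[k/N,1-k/N]$ whose logits lie in $h\mathbb Z$. By (F2) and (F3), it suffices to approximate the root values of $\widehat Z$ on this grid. For all subsamples together, these form a vector of dimension $D\le C\ell^{4L+5}$.

Couple each subsample with a nested Bernoulli($f$) sample, so that the expected symmetric difference is $O(\sqrt n)$. The summands of $\widehat Z$ are centered. Replacing the subsamples, and normalizing by $fn$, therefore changes the vector by $O(Dn^{-1/2})$ in mean square.

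The new vector is a sum of $n$ independent centered vectors. Their third absolute moments add up to $\beta_3\le CD^{3/2}k^{-1/2}$. Yurinskii's coupling [20, Chapter 10] provides a Gaussian vector with the same covariance. It lies within distance $3x$ of the sum, except with probability $C\zeta(1+|\log\zeta|)$, where $\zeta=\beta_3Dx^{-3}$. We take $x=\ell^{-L-2}$, so this probability is at most $n^{-c}$.

If $\Sigma$ is the covariance within one subsample, the covariance between two subsamples is $f\Sigma$. The Gaussian vector can thus be written as $(\sqrt f\,U+\sqrt{1-f}\,W_t)_{t\le J}$, with i.i.d. $N(0,\Sigma)$ vectors. The entries of $\Sigma$ are
$$
v^{-1}\,\mathbb E\big[Y^2\phi_c(X^{(j)})\phi_{c'}(X^{(j')})\big],\qquad\phi_c(u)=\frac{\mathbf 1\{u\le c\}-c}{\sqrt{c(1-c)}} .
$$
If $c,c'$ have logits $t,t'$, then $\int\phi_c\phi_{c'}=e^{-|t-t'|/2}$. By (2), the variances and increment variances on feature $j$ are at most $\sigma_j^2$ times those of this Ornstein–Uhlenbeck process. The central zone has logit length $O(\lambda)$, so the Sudakov–Fernique inequality gives property 3.

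For $c$ in an end zone,
$$
\int\min(u,1-u)\,\phi_c(u)^2du=O(\delta),\qquad\int|\phi_c|=O(\sqrt\delta).
$$
Hence the entries within one end zone are $\sigma_j^2e^{-|t-t'|/2}+O(\delta)$. The entries between different end zones are $O(\delta)$.

With $C_0=2L'$, the covariance $\Sigma'$ in Definition 3.1 therefore differs entrywise by $O(\delta)$ from the end-zone part $\Sigma_e$ of $\Sigma$. The Powers–Størmer inequality states that $\|\Sigma_e^{1/2}-\Sigma'^{1/2}\|_F^2\le\|\Sigma_e-\Sigma'\|_{\rm tr}$. So we can replace the end-zone parts of $U,W_1,\dots,W_J$ by vectors with covariance $\Sigma'$, at a total mean square cost of $O(D^3\delta)$. For large $L'$, Markov's inequality completes the proof. ∎

The next lemma is needed only under (A5\*). Let $\mathcal E$ be the event that the root and its more populated child are both cut on noise features, with scores at least $\tau_1-2$.

**Lemma B.2.** If $m_{try}=p$, then $\mathbb P(\mathcal E)\le\ell^{-4R^2+o(1)}$.

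*Proof.* The event depends only on how the sample is partitioned. We may therefore put each threshold at the largest value in the left part. Fix a small $\eta>0$.

The second cut may be adjacent to the first, and the first is data dependent. We handle this by finding an interval that contains no root cut but shows a large score on its own.

*Witness intervals.* Work on $\mathcal E\cap\mathcal G$. Let $A$ be the more populated child, so that $|A|\ge1/3$. Let $j$ be the feature on which $A$ is cut, and let $(a,b]$ be its $j$-th side. Write
$$
z(c)=|\widehat Z(A,j,c)|,\qquad w(c)=\min(c-a,b-c),\qquad z^*(x)=\sup\{z(c):w(c)\ge x\}.
$$
By (F2), $z^*(N^{-1/2})\ge\tau_1-3$ and $z^*(N^{-3/4})\le C\sqrt\ell$. So $z^*$ cannot double at every step of the sequence $\eta^iN^{-1/2}$ between these two scales. Consequently, there is a point $c$ with $w:=w(c)\ge N^{-3/4}$ such that
$$
z(c)\ge\tau_1-3,\qquad z(c')\le4z(c)\quad\text{whenever }w(c')\ge\eta w. \tag{15}
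$$
By symmetry, assume $w=c-a$. Put $w'=\min(w/\eta,b-a)$. Consider the intervals $I=(u,u']$ for which both $u-a$ and $a+w'-u'$ lie in $[\eta w,2\eta w]$. Let $A_I=A\cap\{x^{(j)}\in I\}$.

Let $S(\cdot)$ be the numerator of $\widehat Z(A,j,\cdot)$. The numerator of $\widehat Z(A_I,j,c)$ is
$$
S(c)-\frac{u'-c}{u'-u}S(u)-\frac{c-u}{u'-u}S(u').
$$
By (15), $|S(u)|\le8\sqrt\eta\,|S(c)|$. If $w'=b-a$, the same bound holds for $S(u')$. Otherwise $|S(u')|\le4\sqrt{2/\eta}\,|S(c)|$, and its coefficient is at most $2\eta$. The denominator decreases when $A$ is replaced by $A_I$. Therefore
$$
|\widehat Z(A_I,j,c)|\ge z_0:=(1-20\sqrt\eta)(\tau_1-3). \tag{16}
$$

The relative position of $c$ in $I$ lies in $[\eta/2,1-\eta/2]$, and $|I|\ge N^{-3/4}$. The concentric interval $I^+$ of length $3|I|$ contains $a$. These witness intervals have mass at least $\eta^4$ under the measure $\Lambda(dI)=du\,du'/(u'-u)^2$.

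*The probability of a witness.* Fix a noise feature $j$ and an interval $I$ with $|I|\ge N^{-3/4}$. Let $\mathcal F_I$ contain all the data, except that for the values $X_i^{(j)}\in I$ only membership in $I$ is recorded. Given $\mathcal F_I$, these values are i.i.d. uniform on $I$.

The best root cut other than the cuts $(j,c)$ with $c\in I$ is $\mathcal F_I$-measurable. Let $E_I\in\mathcal F_I$ be the event that the following hold:

- this restricted cut is on a noise feature and has score at least $\tau_1-2$;
- its more populated child $A$ has $|A|\ge1/3$;
- the $j$-th side of $A$ contains $I$ and has an endpoint in $I^+$;
- $\sum_{\mathbf X_i\in A_I}Y_i^2\le(1+\eta)Nv|A_I|$.

If $I$ is a witness, the restricted cut is the actual root cut, and $E_I$ occurs.

Rescale the values in $I$ to uniform variables $\xi_i$ on $[0,1]$. Then $r\mapsto\sum_{\mathbf X_i\in A_I}Y_i(\mathbf 1\{\xi_i\le r\}-r)/(1-r)$ is a martingale, with bounded summands for $r\le\frac12$. Apply Doob's maximal inequality with Bernstein's exponential bound on logit intervals of length $\eta$, and reflect for $r\ge\frac12$. On $E_I$, the conditional probability that (16) holds at some relative position in $[\eta/2,1-\eta/2]$ is then at most
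$$
C_\eta\exp(-(1-3\eta)z_0^2/2)\le\ell^{-\rho+C\sqrt\eta},
$$
where $C$ does not depend on $\eta$.

*Summation.* On $E_I$, the actual root cut is either the restricted one or a cut in $I$. In both cases it is on a noise feature and has score at least $\tau_1-2$. In both cases $I^+$ also contains $0$, $1$ or the actual root threshold.

The intervals with $|I|\ge N^{-3/4}$ whose enlargement contains a given point have $\Lambda$-mass $O(\ell)$. By Lemma B.1 and Gaussian concentration, some noise score at the root reaches $\tau_1-2$ with probability at most $\ell^{1-\rho+o(1)}$. Hence $\int\mathbb P(E_I)\Lambda(dI)\le\ell^{2-\rho+o(1)}$, and
$$
\mathbb P(\mathcal E\cap\mathcal G)\le p\,\eta^{-4}\,\ell^{2-2\rho+C\sqrt\eta+o(1)}.
$$
Since $\eta$ is arbitrary and $2\rho-2=4R^2$, the lemma follows. ∎

Call a subsample *typical* if three conditions hold:

- $\mathcal G$ occurs;
- for every feature $j$, the largest root score is at least $\tau_j-1$ in each end zone and at most $\tau_j-3$ in the central zone;
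- if $d\ge4$, then $\mathcal E$ does not occur.

For a tree, let $V=\sum_{\text{leaves }A}|A|\,m_A^2$. Let $\bar V$ be its average over the candidate sets below the root.

**Lemma B.3.** Under (A5) or (A5\*), there are constants $v_n$ and $g_n\in[c4^{-d},C]$ such that every typical subsample satisfies
$$
\bar V=v_n-g_n\mathbf 1\{\text{the root cut is on a noise feature}\}+O(2^d\sqrt\delta).
$$
If $d\to\infty$, then $v_n\to\operatorname{Var}(\widetilde m(\mathbf X))$ and $g_n\to0$.

*Proof.* Let $w_1,w_2$ be the lengths of the first two sides of a box. Let $\bar x_1,\bar x_2$ be their midpoints minus $\frac12$. Then $m_A=\theta\bar x_1\bar x_2$. A cut on feature 1 has
$$
\Delta=\theta^2\bar x_2^2w_1^2\,r(1-r)/4, \tag{17}
$$
and symmetrically for feature 2. Cuts on noise features have $\Delta=0$.

*Ideal trees.* Starting from the unit square, halve feature 1 if $|\bar x_2|w_1>|\bar x_1|w_2$. Halve feature 2 in the opposite case, and either feature in a tie. Such theoretical trees for a multiplicative model also appear in [22]. Let $e_i$ be the value of $V$ after $i$ levels.

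This value does not depend on how ties are broken. To see this, put $y=|\bar x_1|/w_1$ and $z=|\bar x_2|/w_2$. The mean of $m_A^2$ over the descendants $i$ levels below a box is $\theta^2(w_1w_2)^2F_i(y,z)$, where $F_0=y^2z^2$ and
$$
F_i(y,z)=\tfrac18\big(F_{i-1}(|2y-\tfrac12|,z)+F_{i-1}(2y+\tfrac12,z)\big)\qquad(y\le z).
$$
The mirrored formula holds for $y\ge z$. By induction each $F_i$ is symmetric, and the two formulas agree for $y=z$.

We have $e_0=e_1=0$. At level $i\ge1$, we have $w_1w_2=2^{-i}$, both $y$ and $z$ are multiples of $\frac12$, and $\max(y,z)\ge\frac12$. The next cut gains $\theta^24^{-i}\max(y,z)^2/16$. This is at least a quarter of the remaining variance in the box, which is $\theta^24^{-i}((y^2+z^2)/12+1/144)$. Thus $e_{i+1}-e_i\ge c4^{-i}$ for $i\ge1$, and $e_i\uparrow\operatorname{Var}(\widetilde m(\mathbf X))$.

*An end cut reveals the interaction.* Consider a node of volume at least $\frac12$ whose first two sides are complete. Suppose it is cut on feature 1 within $\sqrt\delta$ of the boundary. The removed part contains at least $k$ points. Its large child therefore has $\bar x_2=0$ and $|\bar x_1|\ge cn^{\beta-1}$.

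Since $\beta>\frac12$, (F1) and (17) show that this child is cut on feature 2 whenever feature 2 is a candidate. The cut lies within $n^{-c}$ of the midpoint.

Suppose now that $m_{try}=p$. We show by induction that, $i\le d$ levels below the large child, each node is within $\sqrt\delta+in^{-c}$ of a box of an ideal tree in its first two sides. In an ideal box at level $i\ge1$, the numbers $|\bar x_2|w_1$ and $|\bar x_1|w_2$ are multiples of $2^{-i-1}$ and are not both zero. All our errors are $o(2^{-d})$. So (F1) and (17) force the next cut onto a feature allowed by the ideal rule, within $n^{-c}$ of its midpoint.

Consequently, with $i$ levels available below the large child, the mean of $m_A^2$ over the leaves of the original node is $e_i+O(2^d\sqrt\delta)$.

*The first two levels.* For a typical subsample, the root cut lies in an end zone. By (F2)–(F4), every signal-free feature $j$ of the large child has best score at least $\tau_j-2$. This score is attained within $\sqrt\delta$ of the boundary.

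Let $d\ge4$. A root cut on an interacting feature gives $V=e_{d-1}+O(2^d\sqrt\delta)$. After a root cut on a noise feature, the large child is cut on an interacting feature, because $\mathcal E$ does not occur. This gives $V=e_{d-2}+O(2^d\sqrt\delta)$. Take $v_n=e_{d-1}$ and $g_n=e_{d-1}-e_{d-2}$.

Let $d=3$. Suppose the root is cut on an interacting feature and its partner is a candidate in the large child. That child is then nearly halved along the partner. In each half, the mean of $m_A^2$ is $e_2+O(\sqrt\delta)$ if the first feature is a candidate there, and $O(\delta)$ otherwise.

In all other cases, the first two cuts along the large children lie within $\sqrt\delta$ of the boundary. The remaining node has $|\bar x_1|,|\bar x_2|\le\sqrt\delta$. The third cut changes at most one of these two numbers, so $V=O(\sqrt\delta)$. Averaging over the candidate sets gives the claim with $v_n=g_n=(m_{try}/p)^2e_2$. ∎

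### Proof of Theorem 4.3

*From the RFPIM to $V$.* Fix a tree and its permutation. Consider an out-of-bag index $i$ that is not a fixed point. Both $\mathbf X_i$ and $\mathbf X_i^{\pi_{j,t}}$ are uniform, and $\mathbb E[Y_i\mid\mathbf X_i^{\pi_{j,t}}]=0$. The corresponding summand of the RFPIM thus has conditional mean $2\int\widetilde m\,\widehat m_t$.

The expected number of fixed points is at most one. Each observation enters at most two bounded summands, so their average has conditional variance $O(1/\gamma_n)$. On $\mathcal G$, we also have $\int\widetilde m\,\widehat m_t=V_t+O(\sqrt{\ell/k})$.

The trees are i.i.d. given $\mathcal D_n$. Comparing both averages below with $2\,\mathbb E[V\mid\mathcal D_n]$, we obtain
$$
\mathbb E\Big|I^{OOB}_{n,M}(j)-\frac2J\sum_{t=1}^J\bar V_t\Big|\le C\big(n^{-c}+M^{-1/2}+J^{-1/2}\big). \tag{18}
$$
By (A2), $\sqrt\rho-\sqrt f\le\sqrt3-\sqrt{0.54}<1$. Hence
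$$
\kappa\le\kappa^*<\frac1{1-f}<L. \tag{19}
$$
Together with (A4), this makes the right side of (18) $O(\ell^{-\kappa-c})$.

*Atypical subsamples.* We show that their proportion among the $J$ subsamples is $O_P(\ell^{-\kappa-c})$. For $\mathcal G^c$ this is clear. For $\mathcal E$ it follows from Lemma B.2 and (A5\*). For low end-zone scores it follows from Lemma B.1 and (3).

For the central zones we condition on $U$. By property 3 of Lemma B.1, with probability tending to one, $|U|\le\lambda^{1/4}$ on all central zones. On this event, the central maximum of feature $j$ exceeds $\tau_j-4$ with conditional probability at most
$$
\exp\Big(-\frac{(\tau_j-O(\lambda^{1/4}))^2}{2(1-f)\sigma_j^2}\Big)=\ell^{-1/(1-f)+o(1)}.
$$
This is sufficient by (19).

*From root cuts to $Q_n$.* The maximum of centered Gaussian variables with unit variances lies in a given interval of length $2x$ with probability at most $4x(1+\mathbb E\max)$ [10, Theorem 3]. The variables $M_j$ are independent, with means $O(\sqrt\lambda)$. So two of them are within $2\ell^{-L-1}$ of each other with probability $O(\ell^{-L})$.

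Use the same root candidate sets in the forest and in the Gaussian model. By Lemma B.1, the two select the same root feature in all but a proportion $O_P(\ell^{-L})$ of the $J$ subsamples. The Gaussian frequency of noise features is $Q_n+O_P(J^{-1/2})$.

Lemma B.3 and (18) now give, on the coupling space,
$$
I^{OOB}_{n,M}(j)=2v_n-2g_nQ_n+O_P(\ell^{-\kappa-c}).
$$
Since $d=o(\lambda)$, we have $g_n=\ell^{o(1)}$. Theorem 4.2 yields the claimed limit with $\mu_n=2v_n-2g_nc_n$ and $b_n=2g_ns_n$. If $d\to\infty$, the last display and Lemma B.3 show that the RFPIM converges in probability to $2\operatorname{Var}(\widetilde m(\mathbf X))=I(j)$. ∎

## References

[1] C. Bénard, S. Da Veiga, E. Scornet. Mean decrease accuracy for random forests: inconsistency, and a practical solution via the Sobol-MDA. *Biometrika* 109, 2022.

[2] G. Ben Arous, L. Bogachev, S. Molchanov. Limit theorems for sums of random exponentials. *Probab. Theory Related Fields* 132, 2005.

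[3] R. Blum, M. Hiabu, E. Mammen, J. T. Meyer. Pure interaction effects unseen by Random Forests. arXiv:2406.15500.

[4] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[5] A. Bovier, I. Kurkova, M. Löwe. Fluctuations of the free energy in the REM and the $p$-spin SK models. *Ann. Probab.* 30, 2002.

[6] L. Breiman. Random forests. *Mach. Learn.* 45, 2001.

[7] L. Breiman, J. Friedman, R. Olshen, C. Stone. *Classification and Regression Trees*. Wadsworth, 1984.

[8] P. Bühlmann, B. Yu. Analyzing bagging. *Ann. Statist.* 30, 2002.

[9] M. Cattaneo, J. Klusowski, P. Tian. On the pointwise behavior of recursive partitioning and its implications for heterogeneous causal effect estimation. arXiv:2211.10805.

[10] V. Chernozhukov, D. Chetverikov, K. Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Related Fields* 162, 2015.

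[11] D. Darling, P. Erdős. A limit theorem for the maximum of normalized sums of independent random variables. *Duke Math. J.* 23, 1956.

[12] A. Ehrhard. Symétrisation dans l'espace de Gauss. *Math. Scand.* 53, 1983.

[13] N. Föge, L. Schmid, M. Ditzhaus, M. Pauly. A central limit theorem for the permutation importance measure. arXiv:2412.13020.

[14] B. Gregorutti, B. Michel, P. Saint-Pierre. Correlation and variable importance in random forests. *Stat. Comput.* 27, 2017.

[15] H. Ishwaran. The effect of splitting on random forests. *Mach. Learn.* 99, 2015.

[16] H. Ishwaran, M. Lu. Standard errors and confidence intervals for variable importance in random forest regression, classification, and survival. *Stat. Med.* 38, 2019.

[17] O. Kallenberg. *Foundations of Modern Probability*, 2nd ed. Springer, 2002.

[18] L. Mentch, G. Hooker. Quantifying uncertainty in random forests via confidence intervals and hypothesis tests. *J. Mach. Learn. Res.* 17, 2016.

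[19] W. Peng, T. Coleman, L. Mentch. Rates of convergence for random forests via generalized U-statistics. *Electron. J. Stat.* 16, 2022.

[20] D. Pollard. *A User's Guide to Measure Theoretic Probability*. Cambridge University Press, 2002.

[21] B. Ramosaj, M. Pauly. Asymptotic unbiasedness of the permutation importance measure in random forest models. arXiv:1912.03306.

[22] E. Scornet. Trees, forests, and impurity-based variable importance. arXiv:2001.04295.

[23] Y. S. Tan, J. Klusowski, K. Balasubramanian. Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394.

[24] S. Wager, S. Athey. Estimation and inference of heterogeneous treatment effects using random forests. *J. Amer. Statist. Assoc.* 113, 2018.

[25] T. Xu, R. Zhu, X. Shao. On variance estimation of random forests with infinite-order U-statistics. arXiv:2202.09008.

[26] Z. Xu, Y. Cai, Y. S. Tan. On stopping rules and spatial adaptation for CART. arXiv:2608.15649.
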